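# Characterizing Nonprocrastination in Multiarmed Bandits with Deadlines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In [J. Niño-Mora (2008). Computing an index policy for multiarmed bandits with deadlines. In *SMCTools 2008*], an index policy is motivated by the intuition that one should not procrastinate: of two otherwise identical projects, the one with the later deadline deserves priority. This paper asks when optimal policies obey that rule. For two projects of a given type, the rule is optimal for all deadlines, initial states and continuation charges if and only if rewards form a submartingale, as they do for Bayesian arms. The opposite rule is always optimal if and only if rewards never increase. The first result does not extend to three projects: we give three Bayesian arms for which every optimal policy procrastinates. Yet, when portfolios of finite-state projects are replicated along with the service capacity, the submartingale condition is again necessary and sufficient, now for asymptotic optimality. Without that condition, if projects of the same type start in the same state and number at most $K$, some nonprocrastinating policy earns at least $1/(1+\lfloor\log_2K\rfloor)$ of the optimum. In the multistage completion model without charges the sharp fraction is $1/2$, whereas procrastinating policies may earn nothing.

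**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes

**General Terms:** Performance, Theory

**Keywords:** multiarmed bandits, deadlines, procrastination, structure of optimal policies, submartingales

## 1. INTRODUCTION

### 1.1 Motivation and Background

A student with two equally hard assignments will usually start on the one due first. An advertiser with two equally promising untested ads would rather try the one that will run longer, since what she learns about it stays useful for longer. Both are choosing between projects that differ only in their deadlines, and they choose in opposite ways. We would like to know which feature of a project decides who is right.

The setting is the *multiarmed bandit problem with deadlines* (MABPD) of Niño-Mora [7]. Project $m=1,\dots,M$ has a finite or countable state space $\mathbb X_m$, a transition matrix $P_m$ and a bounded reward function $R_m$. We call this triple its *type*. The project is *live* in periods $0\le t<T_m$. In each period one may idle, earning nothing, or engage one live project. Engaging project $m$ in state $i$ earns $r_m(i)\triangleq R_m(i)-\nu$, where $\nu\in\mathbb R$ is a continuation charge, and moves its state according to $P_m$. The other projects stay frozen. The aim is to maximize the expected total reward, discounted by a factor $0<\beta\le1$, over nonanticipative randomized policies.

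Two examples will recur.

- A *Bayesian arm* yields rewards that are i.i.d. given an unknown parameter. Its state is the posterior, and $R$ is the posterior mean reward, so that $PR=R$.
- A *multistage project*, the special model of [7], starts with $n$ stages to go. Each engagement completes a stage with probability $0<p\le1$, and finishing the last stage pays $\bar R>0$.

Call two live projects *twins* if they have the same type and currently occupy the same state. A policy is *nonprocrastinating* if it never engages a project while leaving unengaged a twin with a later deadline. It is *procrastinating* if it never engages a project while leaving unengaged a twin with an earlier deadline.

It is suggested in [7], on intuitive grounds, that optimal policies should be nonprocrastinating. That paper also remarks on the lack of analytical support for the everyday advice against procrastination. It then adopts the finite-horizon index of Bradt, Johnson and Karlin [2], which is nondecreasing in the time to go, and turns to its computation (see also [8]). However, that index compares one project with a constant charge, so its monotonicity does not settle how competing projects should be ranked.

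Related work does not seem to settle this either. Index rules for expiring projects are studied in [6] under deteriorating rewards, in [9] under random expiry, and in [14] for jobs with known workloads. For the mortal bandits of [4], Tracà, Rudin and Yan [10] design heuristics that steer exploration toward long-lived arms, and support them with regret bounds and experiments. Exact structural results for Bayesian two-armed bandits, such as [1, 13], vary the priors while both arms share one horizon.

### 1.2 Goals and Contributions

Our first goal is to identify the project types for which the intuition is correct. Two conditions on a type $(\mathbb X,P,R)$, with $P=(p(i,j))$, turn out to matter:

- **(S)** *Submartingale rewards:* $PR\ge R$.
- **(D)** *Deteriorating rewards:* $R(j)\le R(i)$ whenever $p(i,j)>0$.

We prove that every two-project instance of a given type has a nonprocrastinating optimal policy if and only if (S) holds. Condition (D) plays the same role for procrastinating policies (Theorem 3.3). This covers all Bayesian arms in the model above, with no conjugacy or likelihood-ratio assumption.

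The restriction to two projects is essential. Adding one known arm with its own deadline can make procrastination strictly optimal between Bayesian twins (Theorem 4.1). For Bernoulli twins with any nondegenerate prior, two added multistage projects can do the same (Theorem 4.2).

The characterization returns in large systems. Replicate a portfolio of finite-state projects $N$ times and allow $N$ engagements per period. Under (S), a nonprocrastinating policy loses only $O(\sqrt N)$. For each type violating (S), the loss is of order $N$ in some portfolio (Theorem 5.2).

Our second goal is to bound the cost of following the advice when it is wrong. If projects of one type share their initial state and number at most $K$, the loss is at most a factor $1+\lfloor\log_2K\rfloor$ (Theorem 6.1). For multistage projects with $\nu=0$, the worst-case factor is exactly 2, while for procrastinating policies it is infinite (Theorem 6.2). These guarantees concern the best nonprocrastinating policy, and are not claimed for the index policy of [7].

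The proofs draw on several known techniques. Propagating difference inequalities through the Bellman equations is standard in queueing control [11], and interchanging two consecutive pulls underlies Berry's analysis in [1]. Section 5 uses a finite-horizon form of Whittle's relaxation [12], for which $O(\sqrt N)$ rounding is known [3, 5]. What is new there is that the relaxed solution can be ordered by deadlines.

### 1.3 Organization of the Paper

Section 2 studies one project under time-varying charges. Section 3 treats two projects, and Section 4 gives the counterexamples. Section 5 deals with large portfolios, and Section 6 with worst-case losses.

## 2. CALIBRATION WITH TIME-VARYING CHARGES

As competitors expire, the opportunity cost of a period changes. We therefore calibrate a single project against an arbitrary sequence of charges $\nu_0,\nu_1,\dots$. With deadline $T$, its value functions satisfy $U^T_t=0$ for $t\ge T$, and

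$$U^T_t=\max\{R-\nu_t+\beta PU^T_{t+1},\ \beta U^T_{t+1}\},\qquad t<T.$$

The *advantage* of engaging it in period $t<T$ is

$$\Delta^T_t\triangleq R-\nu_t+\beta(P-I)U^T_{t+1}.\tag{1}$$

For fixed $T$, let $G_t\triangleq U^{T+1}_t-U^T_t$ be the value of a one-period extension. Inequalities between functions are pointwise. We will use the elementary bounds

$$\min_a(x'_a-x_a)\le\max_a x'_a-\max_a x_a\le\max_a(x'_a-x_a).\tag{2}$$

**LEMMA 2.1.** *For every charge sequence and $0\le t\le T$, (S) implies $PG_t\ge G_t$, and (D) implies $PG_t\le G_t$.*

*Proof.* We use backward induction, starting from $G_T=(R-\nu_T)^+$. Under (S), Jensen's inequality gives $PG_T\ge(PR-\nu_T)^+\ge G_T$. If $PG_{t+1}\ge G_{t+1}$, then (2) gives

$$\beta G_{t+1}\le G_t\le\beta PG_{t+1}.$$

Applying $P$ to the left inequality and then using the right one yields $PG_t\ge G_t$.

Under (D), the inequality $PG_T\le G_T$ is immediate, and the induction step holds with all inequalities reversed. ∎

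Under a constant charge, the index is monotone in the time to go for every type. Time-varying charges single out (S).

**PROPOSITION 2.2.** *The inequality $\Delta^{T+1}_t\ge\Delta^T_t$ holds for all $t<T$ and all charge sequences if and only if (S) holds.*

*Proof.* By (1), the difference equals $\beta(P-I)G_{t+1}$, which is nonnegative under (S). For $t=0$, $T=1$ and $\nu_1\le\inf R$, it equals $\beta(PR-R)$. ∎

## 3. OPTIMAL PRIORITIES FOR TWO PROJECTS

### 3.1 Extending the Later Deadline

We return to a constant charge $\nu$ and take two projects, possibly of different types. Project 1 has a fixed deadline $T_1$, and project 2 has deadline $T\ge T_1$.

For $t\le T_1$, let $V^T_t(i,j)$ be the optimal value from period $t$ on. Let $W_t(i)$ and $U^T_t(j)$ be the values of projects 1 and 2 when each is operated alone. Thus $V^T_{T_1}(i,j)=U^T_{T_1}(j)$. Let $P_m$ act on the $m$th coordinate, so that $P_1P_2=P_2P_1$. The value of engaging project $m$ in period $t<T_1$ and continuing optimally is

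$$Q^T_{t,m}\triangleq r_m+\beta P_mV^T_{t+1}.$$

Part (a) of the next lemma is the familiar write-off property (cf. [2]).

**LEMMA 3.1.**

(a) *$V^T_t=\max\{0,Q^T_{t,1},Q^T_{t,2}\}$ for $t<T_1$.*

(b) *$\max\{W_t(i),U^T_t(j)\}\le V^T_t(i,j)\le W_t(i)+U^T_t(j)$ for $t\le T_1$.*

*Proof.* (a) The left side is clearly at least the right side, so suppose $V^T_t(i,j)>0$. A deterministic optimal policy idles for some fixed number $k\ge0$ of periods before it first engages a project. Deleting those periods violates no deadline and multiplies the value by $\beta^{-k}\ge1$. Hence some optimal policy engages a project at once.

(b) The lower bound follows by ignoring one project. For the upper bound, note that any policy induces an admissible randomized policy for each project alone. ∎

**THEOREM 3.2.** *Let project 1 be arbitrary and let $t<T_1$. If project 2 satisfies (S), then $Q^T_{t,2}-Q^T_{t,1}$ is nondecreasing in $T\ge T_1$. If project 2 satisfies (D), it is nonincreasing in $T\ge T_1$.*

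*Proof.* Fix $T\ge T_1$ and put $D_t\triangleq V^{T+1}_t-V^T_t\ge0$. The extension raises $Q^T_{t,m}$ by $\beta P_mD_{t+1}$. By Lemma 3.1(b),

$$U^{T+1}_{t+1}(j)=0\quad\Longrightarrow\quad D_{t+1}(i,j)=0\ \text{ for all } i.\tag{3}$$

Assume (S). It suffices to prove

$$P_1D_t\le P_2D_t,\qquad t\le T_1.\tag{4}$$

For $t=T_1$ we have $D_t(i,j)=G_t(j)$, so (4) is Lemma 2.1. Suppose that (4) holds at $t+1$. We claim that

$$\beta P_1D_{t+1}\le D_t\le\beta P_2D_{t+1}.\tag{5}$$

The three terms in Lemma 3.1(a) increase by $0\le\beta P_1D_{t+1}\le\beta P_2D_{t+1}$, respectively. So (2) gives the upper bound.

For the lower bound, fix $(i,j)$. If $V^T_t=Q^T_{t,m}$ at this state for some $m$, then

$$D_t(i,j)\ge\beta P_mD_{t+1}(i,j)\ge\beta P_1D_{t+1}(i,j).$$

Otherwise $V^T_t(i,j)=0$, and hence $U^T_t(j)=0$. Since the charge is constant, $U^{T+1}_{t+1}(j)=U^T_t(j)=0$. Then (3) gives $P_1D_{t+1}(i,j)=0\le D_t(i,j)$. This proves (5).

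The induction is completed by

$$P_1D_t\le\beta P_1P_2D_{t+1}=\beta P_2P_1D_{t+1}\le P_2D_t.$$

Under (D), we prove (4) and (5) with $P_1$ and $P_2$ interchanged. Only the case $V^T_t(i,j)=0$ of the lower bound needs a different argument. In that case $r_2(j)\le0$, so by (D) we have $r_2\le0$ at every state reachable from $j$. Thus $U^{T+1}_{t+1}$ vanishes at every successor of $j$, and (3) gives $P_2D_{t+1}(i,j)=0$. ∎

### 3.2 The Characterization

We can now say exactly when each of the two rules is optimal.

**THEOREM 3.3.** *Fix a discount factor and a type. Consider all instances with two projects of that type, with arbitrary deadlines, initial states and charge $\nu$.*

(a) *All of them have a nonprocrastinating optimal policy if and only if (S) holds.*

(b) *All of them have a procrastinating optimal policy if and only if (D) holds.*

*Proof.* By symmetry, $Q^{T_1}_{t,1}(i,i)=Q^{T_1}_{t,2}(i,i)$. Under (S), Theorem 3.2 then gives $Q^T_{t,2}(i,i)\ge Q^T_{t,1}(i,i)$ for all $T>T_1$. So one can select maximizers in the Bellman equations without ever choosing project 1 in a state $(i,i)$. The resulting optimal policy is nonprocrastinating. Under (D), the reverse inequality gives a procrastinating one.

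For the converses, take deadlines 1 and 2 and initial state $(i,i)$.

(a) Let $\nu<\inf R$, so that $r>0$. A nonprocrastinating policy earns at most $r(i)+\beta Pr(i)$. Engaging project 1 and then project 2 earns $r(i)+\beta r(i)$. Hence $PR(i)\ge R(i)$ is necessary.

(b) Let $\nu=R(i)$. A procrastinating policy earns 0, whereas starting with project 2 can earn $\beta P(r^+)(i)$. The latter vanishes only if $R(j)\le R(i)$ for every successor $j$ of $i$. ∎

A multistage project always violates (S) at its last stage, and it violates (D) when $n\ge2$. So for $n\ge 2$ neither rule is always optimal in the special model of [7]. Section 6.2 compares them quantitatively.

## 4. OPTIMAL PROCRASTINATION WITH MORE PROJECTS

Throughout this section, $\beta=1$ and $\nu=0$.

### 4.1 Three Bayesian Arms

Let projects 1 and 2 be independent Bayesian arms with deadlines 4 and 5 and the prior in Table 1, where $\varepsilon>0$ is small. Let project 3 be a known arm that pays $5/16$ per period and has deadline 2.

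**Table 1: The common prior of projects 1 and 2.**

| Prior probability | Reward distribution | Mean |
|---|---|---|
| $1/4$ | always $1$ | $1$ |
| $1/2$ | $1$ or $-1$, equally likely | $0$ |
| $1/6$ | $3\varepsilon$ or $-\varepsilon$, equally likely | $\varepsilon$ |
| $1/12$ | always $-\varepsilon$ | $-\varepsilon$ |

**THEOREM 4.1.** *For all sufficiently small $\varepsilon>0$, every optimal policy for this instance begins with project 1. Hence no nonprocrastinating policy is optimal, although all three projects satisfy $PR=R$.*

*Proof.* Regard the four possible rewards as symbols, so that states, transitions and policies do not depend on $\varepsilon$. The posterior mean is $R_0+\varepsilon\rho$. Here $R_0$ is the posterior probability of the first row of Table 1, and $\rho$ is that of the third row minus that of the fourth. Note that $\rho<0$ only where $R_0=0$.

In period 4 only project 2 is live, and it is best to collect the positive part of its posterior mean. By the martingale property, this has expectation equal to the prior mean plus $\varepsilon\,\mathbb E\rho^-(X_2(4))$, where $X_2(4)$ is the project's state at that time. Up to an additive constant, the objective is therefore

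$$F_0(\pi)+\varepsilon F_1(\pi).$$

Here $F_0$ is the expected reward in periods 0–3 when $\varepsilon=0$. The term $F_1$ is the expected sum of $\rho$ over the engagements of projects 1 and 2 in those periods, plus $\mathbb E\rho^-(X_2(4))$.

There are finitely many deterministic policies, and the others are mixtures of them. So for small $\varepsilon$, an optimal policy maximizes $F_0$ and, subject to that, maximizes $F_1$.

*Maximizing $F_0$.* Say that an arm is in state $k$ if it has been engaged $k$ times and has always returned 1. Otherwise call it *dead*, written $d$. Dead arms have $R_0=0$. In states $0,1,2,3$, the value of $R_0$ is $\frac14,\frac12,\frac23,\frac45$. In states $0,1,2$, the probability of returning 1 is $\frac12,\frac34,\frac56$.

Measure rewards in units of $1/32$, so that project 3 pays 10. The optimal values over periods 2–3 are as follows.

| States | $d,d$ | $d,0$ | $d,1$ | $0,0$ | $1,0$ | $1,1$ | $2,0$ |
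|---|---|---|---|---|---|---|---|
| Value | 0 | 16 | 32 | 20 | 34 | 36 | 44 |

Unless both arms are dead, these values are attained only by engaging an arm with the largest $R_0$. The same is true in period 3.

In periods 0 and 1, idling or engaging a dead arm is strictly worse than engaging project 3. The remaining actions in period 1 have the following values.

| States | Arm in state 0 | Arm in state 1 | Project 3 |
|---|---|---|---|
| $d,0$ | 24 | – | **26** |
| $1,0$ | 42 | **53** | 44 |
| $0,0$ | **33** | – | 30 |

In period 0, either twin gives $8+(53+26)/2=47.5$, while project 3 gives $10+33=43$.

So the maximizers of $F_0$ act as follows:

- They engage one twin, the *first arm*, in period 0, and keep it until it dies.
- If it dies in period 0, they use project 3 in period 1.
- They open the *second arm* in the earliest period $t\in\{2,3\}$ that starts with the first arm dead, and keep it until it dies.

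Only two choices remain free: which twin is first, and what to do in period 3 if both arms are dead.

*Maximizing $F_1$.* The forced engagements contribute the same amount whichever twin is first. They never lead to a state with $\rho<0$, since that requires two observations of $-\varepsilon$ from one arm.

If both arms are dead at the start of period 3, each is in one of three states:

- $\ell$: it has returned $-1$, and $\rho=0$;
- $+$: it has returned $3\varepsilon$, and $\rho=1$;
- $u$: it has returned $-\varepsilon$ once, and $\rho=0$.

From $u$, one more engagement leads to $\rho=-1/3$ with probability $3/4$, and to state $+$ otherwise. The best free action therefore contributes 1 if some arm is in state $+$. Failing that, it contributes $1/4$ if project 2 is in state $u$, and 0 otherwise.

The joint law of the states of the first and second arms does not depend on which twin is first. Thus only the ordered pairs $(\ell,u)$ and $(u,\ell)$ distinguish the two choices.

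A fresh arm enters $u$ with probability $1/6$. The first arm enters $\ell$ in periods 0–1 with probability $3/8$. The second arm, having a single trial, enters $\ell$ with probability $1/4$. Making project 2 second rather than first hence raises $F_1$ by

$$\frac14\cdot\frac16\cdot\Big(\frac38-\frac14\Big)=\frac1{192}>0.\qquad∎$$

Project 3 acts as a charge that drops from $5/16$ to 0 after two periods. So the constant charge in Theorem 3.3(a) cannot be replaced by an arbitrary sequence, in contrast with Proposition 2.2.

### 4.2 Bernoulli Arms with an Arbitrary Prior

The prior in Table 1 was built for the purpose. If multistage competitors are allowed, no special prior is needed.

**THEOREM 4.2.** *Fix any prior on $[0,1]$ other than a point mass. There is an instance with two Bernoulli arms having that prior, and two multistage projects with $p=1$, in which every optimal policy begins with the arm that has the earlier deadline.*

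*Proof.* Let $\mu$ be the prior mean. Let $h$ and $l$ be the posterior means after one success and after one failure. Then $l<\mu<h$ and $\mu h+(1-\mu)l=\mu$. Take the following projects:

- Projects 1 and 2 are the arms, with deadlines 5 and 6.
- Project 3 has four stages, deadline 5 and final reward $7+h$.
- Project 4 has three stages, deadline 6 and final reward 7.

Projects 3 and 4 cannot both be completed in six periods. The arms yield at most 6 in total, so an optimal policy completes exactly one of these two projects.

Let $w_s$ and $w_f$ be the best expected yields of two further pulls, ignoring deadlines, after an initial success and an initial failure. Clearly $w_s\ge2h$. After a failure, pulling the fresh arm next yields at most $\mu+\mu h+(1-\mu)l=2\mu$. Pulling the used arm next yields at most $l+h$, since a failure never raises a posterior mean. Hence

$$w_f\le\max\{2\mu,\ l+h\}<h+\mu.\tag{6}$$

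Suppose an arm is pulled in period 0. To complete project 3, one must devote periods 1–4 to it, which leaves a single pull, on project 2. Completing project 4 instead leaves two pulls, which can be made in periods 1 and 2 on either arm. Starting with project 1 is therefore worth

$$v\triangleq7+\mu+\mu w_s+(1-\mu)(h+\mu)>7+h+2\mu.$$

Starting with project 2 is worth

$$7+\mu+\mu w_s+(1-\mu)\max\{w_f,\ h+l\},$$

which is less than $v$ by (6).

Suppose period 0 is idle or is spent on project 4. Then any pull before period 5 rules out project 3, so the choice between projects 3 and 4 precedes every observation. Project 3 gives at most $7+h+\mu<v$. Project 4 leaves at most three pulls, and gives at most $7+\mu+\mu w_s+(1-\mu)w_f<v$.

Finally, suppose period 0 is spent on project 3. Then at most two pulls are made, and the first earns $\mu$. Let $Z$ be the posterior mean of project 2 after that pull, so that $\mathbb EZ=\mu$. If project 3 is completed, a second pull can only be on project 2, and the remaining reward is at most $7+h+Z$. If project 4 is completed, the remaining reward is at most $7+h$. The expected total is at most $7+h+2\mu<v$. ∎

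Here the later deadline is exploited only after bad news, and at that point it is better for the long-lived arm to be the untried one.

## 5. LARGE PORTFOLIOS

Fix an instance with finite state spaces. Its *$N$-fold replica* has $N$ independent copies of each project, and up to $N$ projects may be engaged per period. Regard states of different types as distinct, so that one matrix $P$ and one function $r$ describe all projects.

Let $z_0(i,T)$ count the projects in the original instance with initial state $i$ and deadline $T$. For $t<T$, introduce engaged and unengaged masses $x_t(i,T)\ge0$ and $y_t(i,T)\ge0$, with sum $z_t(i,T)$. Consider the linear program

$$\begin{aligned}
v^{\rm LP}\triangleq\max\ &\sum_{t,i,T}\beta^tr(i)\,x_t(i,T)\\
\text{s.t. }\ &z_{t+1}(j,T)=y_t(j,T)+\sum_ix_t(i,T)\,p(i,j),\qquad t+1<T,\\
&\sum_{i,T}x_t(i,T)\le1\quad\text{for every }t.
\end{aligned}\tag{7}$$

Under any policy for the replica, the expected counts divided by $N$ are feasible in (7). So the optimal value of the replica is at most $Nv^{\rm LP}$.

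**PROPOSITION 5.1.** *If every type satisfies (S), then (7) has an optimal solution with*

$$x_t(i,T)\,y_t(i,T')=0\qquad\text{whenever }t<T<T'.\tag{8}$$

*Proof.* For $\delta>0$, replace $r(i)$ in the objective by $r(i)+\delta T2^{-t}$. Let $\beta^t\lambda_t$ be optimal multipliers for the capacity constraints. By duality, an optimal solution maximizes the Lagrangian subject to the flow constraints.

That maximization separates by deadline into the problems of Section 2, with charges

$$\nu^T_t\triangleq\nu+\lambda_t-\delta T2^{-t}.$$

Optimal occupation measures use only actions that attain the Bellman maximum. Hence $x_t(i,T)>0$ implies $\Delta^T_t(i;\nu^T)\ge0$, and $y_t(i,T)>0$ implies $\Delta^T_t(i;\nu^T)\le0$.

Keep the deadline at $T+1$ and change the charges from $\nu^T$ to $\nu^{T+1}$. This raises the immediate term in (1) by $\delta2^{-t}$. It raises $U^{T+1}_{t+1}$ by an amount between 0 and $\sum_{s=t+1}^T\delta2^{-s}<\delta2^{-t}$. Together with Proposition 2.2, this gives

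$$\Delta^{T+1}_t(i;\nu^{T+1})>\Delta^{T+1}_t(i;\nu^T)\ge\Delta^T_t(i;\nu^T).$$

The advantage is thus strictly increasing in the deadline, which forces (8).

Now let $\delta\to0$. The feasible set is compact and (8) is a closed condition, so any limit point of these solutions is as required. ∎

**THEOREM 5.2.**

(a) *If every type in a finite-state instance satisfies (S), its $N$-fold replica has a nonprocrastinating policy within $C\sqrt N$ of optimal. The constant $C$ depends only on the original instance.*

(b) *If a finite-state type violates (S), then for every $\beta$ there are an instance of that type and a constant $c>0$ such that every nonprocrastinating policy for the $N$-fold replica loses at least $cN$.*

*Proof.* (a) Take the solution in Proposition 5.1, and put $u_t(i)\triangleq\sum_Tx_t(i,T)$. In period $t$, for each state $i$, engage the $\lfloor Nu_t(i)\rfloor$ live projects in that state with the latest deadlines, or all of them if there are fewer. This policy is feasible and nonprocrastinating.

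Let $Z_t(i,T)$ count the live projects in state $i$ with deadline $T$. The number of them that the policy engages is $\varphi_T(\lfloor Nu_t(i)\rfloor,Z_t(i,\cdot))$, where

$$\varphi_T(u,z)\triangleq\min\Big\{u,\sum_{T'\ge T}z(T')\Big\}-\min\Big\{u,\sum_{T'>T}z(T')\Big\}.$$

This map is Lipschitz and positively homogeneous. By (8), we also have $x_t(i,T)=\varphi_T(u_t(i),z_t(i,\cdot))$.

The engaged counts therefore differ from $Nx_t$ by $O(\|Z_t-Nz_t\|_1+1)$. The same bound holds for the distance between $\mathbb E[Z_{t+1}\mid Z_t]$ and $Nz_{t+1}$. At most $N$ independent transitions occur per period, so each coordinate of $Z_{t+1}$ has conditional variance at most $N$.

Hence $e_t\triangleq\mathbb E\|Z_t-Nz_t\|_1$ satisfies $e_0=0$ and $e_{t+1}=O(e_t+\sqrt N)$. As the horizon is fixed, $e_t=O(\sqrt N)$ for every $t$. The policy thus earns $Nv^{\rm LP}-O(\sqrt N)$.

(b) Suppose $PR(i)<R(i)$. Take two projects in state $i$, with deadlines 1 and 2, and let $\nu<\min R$. In period 0 of the replica, a nonprocrastinating policy can engage only projects with deadline 2. If it engages $k\le N$ of them, it earns at most

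$$kr(i)+\beta\big[kPr(i)+(N-k)r(i)\big]\le N\big[r(i)+\beta Pr(i)\big].$$

Serving the projects with deadline 1 first earns $N(1+\beta)r(i)$. So we may take $c=\beta[R(i)-PR(i)]$. ∎

## 6. THE COST OF NOT PROCRASTINATING

We return to one engagement per period and drop condition (S). Let $v^*$ be the optimal value, and let $v^{\rm NP}$ be the best value of a nonprocrastinating policy.

Within each type, *rank* the projects $1,2,\dots$ by nonincreasing deadline. A policy is nonprocrastinating if the project it engages always has the smallest rank among the live projects of its type and state. Both proofs below build such a policy by running an optimal policy $\pi$ on a simulated copy of the portfolio.

### 6.1 A Bound for Arbitrary Projects

**THEOREM 6.1.** *Suppose that projects of the same type have the same initial state, and that no type has more than $K$ projects. Then, for every $\nu$ and $\beta$,*

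$$v^{\rm NP}\ge\frac{v^*}{1+\lfloor\log_2K\rfloor}.$$

*Proof.* For $0\le k\le\lfloor\log_2K\rfloor$, let class $k$ consist of the projects, of all types, with ranks $2^k,\dots,2^{k+1}-1$. Under $\pi$, some class $k$ earns at least the stated amount in expectation. We construct a nonprocrastinating policy that earns exactly what this class earns.

Assign to each simulated project in class $k$ a distinct real *carrier* of the same type, in the same state, and of rank at most $2^k$. This is possible initially, because the class has at most $2^k$ members of each type. Every real project of rank at most $2^k$ lives at least as long as every class-$k$ project of its type.

Suppose $\pi$ engages a simulated class-$k$ project in state $i$. Engage the real project of that type in state $i$ with the smallest rank. Its rank is at most that of the current carrier, so it is live. Make it the new carrier. If it was carrying another simulated project, which must also be in state $i$, give that project the old carrier. Use the observed real transition as the simulated one.

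When $\pi$ does anything else, idle, and draw any simulated transition by randomization.

The carrier assignment is maintained, and the simulation has the law of $\pi$. The real rewards are exactly the simulated rewards of class $k$. ∎

The factor is sharp for $K=2$ and $K=3$, by the example in the next proof. We do not know whether it can be replaced by a constant in general.

### 6.2 A Sharp Bound for the Special Model

For multistage projects, a type is a triple $(n,p,\bar R)$, and the state is the number of stages left. Here the dependence on $K$ disappears.

**THEOREM 6.2.** *For any portfolio of multistage projects, each starting with all its stages to go, with $\nu=0$ and any $\beta$,*

$$v^{\rm NP}\ge v^*/2.$$

*No larger constant holds for all such instances. In contrast, there is such an instance with $v^*>0$ in which every procrastinating policy earns 0.*

*Proof.* Suppose $\pi$ engages a simulated project in state $i\ge1$. If some live real project of that type is in state $i$, engage the one with the smallest rank, and copy its success or failure to the simulation. Otherwise idle, and draw the simulated outcome by randomization. Idle in all other periods. This policy is nonprocrastinating, and the simulation has the law of $\pi$.

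Fix a type and one of its ranks $j$. At any time, and including expired projects, define:

- $a_i$, the number of simulated projects of rank at least $j$ with at most $i$ stages left;
- $b_i$, the number of real projects of rank at most $j$ with at most $i$ stages left.

We claim that, on every sample path and at all times,

$$b_i\ge\min\{j,a_i\},\qquad 0\le i\le n.\tag{9}$$

Initially $b_n=j$ and $a_i=0$ for $i<n$, so (9) holds. The $b_i$ never decrease. Thus (9) could fail only when a simulated project of rank at least $j$ moves from state $i+1$ to state $i$ while $b_i=a_i<j$.

Just before such a move, $a_{i+1}\ge a_i+1$. Applying (9) at $i+1$ gives $b_{i+1}\ge b_i+1$. So some real project of rank at most $j$ is in state $i+1$. It is live, because its deadline is no earlier than that of the simulated project being engaged. The policy therefore engages a real project of rank at most $j$ in state $i+1$, and the two projects succeed together. Hence $b_i$ increases too, which proves (9).

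Now suppose that $c\ge1$ simulated projects of this type are complete at some time, and take $j=\lceil c/2\rceil$. At least $c-j+1\ge j$ of them have rank at least $j$. By (9) with $i=0$, at least $j\ge c/2$ real projects are complete.

Summation by parts expresses the total discounted reward as a nonnegative linear combination of these cumulative completion counts, over types and times. Hence $v^{\rm NP}\ge v^*/2$.

For sharpness, take $\beta=1$ and two identical one-stage projects with deadlines 1 and 2. Then $v^*=2p\bar R$ and $v^{\rm NP}=p(2-p)\bar R$. The ratio tends to $1/2$ as $p\to1$.

Finally, take two identical two-stage projects with deadlines 1 and 2. Then $v^*=\beta p^2\bar R>0$. A procrastinating policy cannot engage the second project in period 0, so it completes neither. ∎
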